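Claude

*Autonomous unpublished manuscript*

*Research article*

# How many bins does robust regression with symmetric errors need?

**Abstract:** The robust Bernstein regression estimator of Semmar et al. uses the covariate only through $m$ equal bins, and its recommended order is $m\asymp n^{2/5}$. We determine how far any estimator can reduce this number while keeping the $L^2$ rate $n^{-2/5}$. The design is uniform, the curve has Hölder smoothness two, and the errors are conditionally symmetric. Suppose that the error density varies arbitrarily with the covariate, within a known family whose first three relative derivatives are uniformly bounded and whose values at zero are bounded below. Then the number of bins needed has order either $n^{1/5}$ or $n^{2/5}$, and a variant of Huber's minimum Fisher information decides which. For Student errors with an arbitrary scale function valued in $[1,2]$, the second case occurs exactly when the variance is infinite. For every Hölder smoothness above one, we also find the minimax rate, jointly in $n$ and $m$, in three models: a bounded moment of order at most two, Cauchy errors with such a scale function, and Huber's symmetric gross-error model with $m$ at least a power of $n$.

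**Keywords:** nonparametric regression; robust estimation; Bernstein polynomial; binned covariate; minimax lower bound

**Mathematics Subject Classification:** 62G08, 62G35, 62C20

## 1. Introduction

Nonparametric regression describes how the location of a response $Y$ changes with a covariate $X$. When outliers are present, the conditional mean is commonly replaced by an M-functional in the sense of Huber [1]. For a curve of smoothness $s$, the benchmark is the rate $n^{-s/(2s+1)}$ of Stone [2]. Pointwise rates for robust local polynomials under heteroscedastic noise are given by Chichignoud and Lederer [3], and recent minimax results under contamination by Li and Neykov [4]. These works observe $X$ exactly.

Bernstein smoothing, which goes back to Vitale [5] for densities, starts by sorting the covariates into $m$ bins. Tenbusch [6] and Slaoui and Jmaei [7] studied regression versions. Semmar et al. [8] combined the Bernstein weights with a robust loss. They obtained the order $m\asymp n^{2/5}$ by minimizing the mean integrated squared error of the smoothed criterion. This is the square of the $n^{1/5}$ bins that suffice for mean regression under a uniform design, so one may ask whether a better use of the same bins would close the gap.

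Binning has been studied from several other directions. Hall and Wand [9] measured its effect on kernel density estimators. Brown, Cai and Zhou [10] used bin medians for robust regression with identically distributed errors, and Du et al. [11] used them under contamination. Manski and Tamer [12] described what interval data on a regressor identify, and Liu [13] studied the bias that discretized covariates cause in treatment effects, including quantile effects. To our knowledge, the minimax cost of binning has not been determined for robust regression with a covariate-dependent error law.

Our contribution is to compute this cost. The underlying mechanism is simple. If outliers are more frequent on the left side of a bin, the useful observations come mostly from the right side, and a sloping curve appears shifted. The mean is immune to this effect, but its variance may be infinite. We prove that, in the models below, no estimator escapes the resulting trade-off. In particular, $n^{2/5}$ bins can be necessary even under a uniform design with errors known to be Cauchy up to scale.

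Several tools are borrowed. The upper bounds repeat a one-step correction of the kind studied by Bickel [14]. The lower bounds use moment matching, as in Wang et al. [15], and hide a signal in the product of two other terms, in the spirit of Robins et al. [16]. The duality between scores and least informative laws follows Huber [1] and Donoho and Liu [17]. Replacing mixtures by rapidly oscillating choices is an idea of Dvoretzky, Wald and Wolfowitz [18]. The use of harmonic functions for the Cauchy law is as in McCullagh [19].

Section 2 describes the model, and Section 3 states the assumptions and results. Section 4 applies them to the Bernstein estimator, and Section 5 concludes. All proofs are in the Appendix.

## 2. Robust estimation from a binned covariate

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)$, where
$$Y=\theta(X)+\varepsilon,\qquad X\in[0,1].$$
The conditional law $P_x$ of $\varepsilon$ given $X=x$ is symmetric. Hence $\theta(x)$ minimizes $t\mapsto\mathbb E[\rho(Y-t)-\rho(Y)\mid X=x]$ for every even, convex, Lipschitz loss $\rho$.

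Let $I_k=(k/m,(k+1)/m]$ for $0\le k<m$, and let $K_i$ be the index of the bin containing $X_i$. The estimator of [8] is
$$\widehat\theta_x=\arg\min_t\sum_{i=1}^n\rho(Y_i-t)\binom{m-1}{K_i}x^{K_i}(1-x)^{m-1-K_i}. \tag{2.1}$$
It is a function of the *binned sample* $(K_i,Y_i)_{i\le n}$. We study
$$R_{n,m}=\inf_{\widehat\theta}\ \sup_{\theta,(P_x)}\ \big(\mathbb E\|\widehat\theta-\theta\|^2\big)^{1/2}, \tag{2.2}$$
where $\|\cdot\|$ is the norm of $L^2[0,1]$. The infimum is over all functions of the binned sample, and the supremum is over the model of Section 3.

We write $\gamma=s/(2s+1)$. A sequence $m_n^*$ is a *critical number of bins* if, for every sequence $m_n$,
$$R_{n,m_n}=O(n^{-\gamma})\quad\Longleftrightarrow\quad m_n^*=O(m_n).$$

For a family $\mathcal P$ of densities, $\operatorname{conv}\mathcal P$ is the set of finite mixtures. The set $\operatorname{aff}\mathcal P$ consists of the finite combinations whose real coefficients sum to one. For differentiable positive densities, put
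$$\mathcal I(\mathcal P)=\inf\Big\{\int\frac{(\Psi')^2}{p}\ :\ \Psi\in\operatorname{aff}\mathcal P,\ p\in\operatorname{conv}\mathcal P\Big\}. \tag{2.3}$$
Finally, for a positive density $p$ we use the norm
$$[u]_p=\sup_{|v|\le1}\Big(\int\frac{u(y-v)^2}{p(y)}\,dy\Big)^{1/2}.$$

**Remark 2.1.** *Imposing $\Psi=p$ in (2.3) gives Huber's minimum Fisher information. Binning makes the negative coefficients in $\Psi$ relevant.*

## 3. Assumptions and main results

The letters $c$ and $C$ denote positive constants that do not depend on $n$ or $m$. We write $a\asymp b$ when $cb\le a\le Cb$.

**H1:** $X$ is uniform on $[0,1]$.

**H2:** For some $s>1$, with $\ell=\lceil s\rceil$, the functions $\theta,\theta',\dots,\theta^{(\ell-1)}$ are bounded by $1$, and $|\theta^{(\ell-1)}(x)-\theta^{(\ell-1)}(x')|\le|x-x'|^{s-\ell+1}$.

**H3:** Every $P_x$ belongs to a known nonempty family $\mathcal P$ of symmetric laws.

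**H4:** For some $\beta\in[0,1]$, $\sup_E|P_x(E)-P_{x'}(E)|\le|x-x'|^\beta$ for all $x\ne x'$.

**H5:** For some $A\ge1$, every law in $\mathcal P$ has an even $C^3$ density $p$ with $p(0)\ge1/A$ and $|p^{(j)}|\le Ap$ for $j=1,2,3$.

Assumptions (**H1**)–(**H4**) define the supremum in (2.2) and hold throughout. Under (**H1**), any cost of binning beyond that of mean regression is due to the errors. For $\beta=0$, condition (**H4**) is void, and $P_x$ may be any measurable choice from $\mathcal P$. Assumption (**H5**) is imposed only where stated. It holds for Student and logistic laws with scales in a compact subset of $(0,\infty)$.

The first result bounds the risk by means of a score whose expected slope changes little within a bin.

**Proposition 3.1.** *Let $\varphi$ be an odd Borel function, and put $\lambda_x(u)=\int\varphi(y+u)P_x(dy)$. Let $V\ge1$, $0<\varrho<1$ and $\omega\ge0$. Suppose that, throughout the model and for $|u|\le2$, $\lambda_x$ is differentiable and*
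$$\int\varphi(y+u)^2P_x(dy)\le V,\qquad|\lambda_x'(u)-1|\le\varrho.$$
*Suppose also that $|\lambda_x'(u)-\lambda_{x'}'(u')|\le\omega$ whenever $u,u'\in[-2,2]$ and $|x-x'|,|u-u'|\le1/m$. Then*
$$R_{n,m}\le C(s,\varrho)\big\{m^{-s}+(V/n)^\gamma+\omega/m\big\}.$$

The second result gives the lower bounds.

**Proposition 3.2.** *1) We always have $R_{n,m}\ge c(s)m^{-s}$. If $\mathcal P$ contains a positive $C^1$ density $p$, then also $R_{n,m}\ge c(s)\min\{1,(n[p']_p^2)^{-\gamma}\}$.*

*2) Let $r\ge2$ be an integer and $0<\eta\le1$. Let $p$ be a positive density and $\Psi$ an integrable function with $\int\Psi=1$, both even and of class $C^r$. Assume one of the following:*

*a) $\Psi\ge0$, and $p+a(p-\Psi)\in\mathcal P$ for all $|a|\le\eta$;*

*b) $\beta=0$, and both $p\pm\eta(p-\Psi)$ are finite mixtures of densities in $\mathcal P$.*

*Then, with $Q=[\Psi']_p^2+m^{2-2r}[(p-\Psi)^{(r)}]_p^2$,*
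$$R_{n,m}\ge c(s,r)\min\big\{\eta/m,\ m^{-1-\beta},\ (nQ)^{-\gamma}\big\}. \tag{3.1}$$

These bounds lead to a dichotomy.

**Theorem 3.1.** *Assume (**H5**), $\beta=0$ and $1<s\le3$.*

*i) If $\mathcal I(\mathcal P)>0$, then $R_{n,m}\asymp n^{-\gamma}+m^{-s}$, and the critical number of bins is $n^{1/(2s+1)}$.*

*ii) If $\mathcal I(\mathcal P)=0$, the critical number of bins is $n^{s/(2s+1)}$.*

*The first case holds if and only if there is an odd function $\varphi$ with*
$$\sup_{p\in\mathcal P}\int\varphi^2p<\infty\qquad\text{and}\qquad-\int\varphi p'=1\quad\text{for all }p\in\mathcal P. \tag{3.2}$$

**Corollary 3.1.** *Let $\beta=0$ and $1<s\le3$. Let $\mathcal P$ consist of the Student laws with $\nu>0$ degrees of freedom and scale in $[1,2]$. The critical number of bins is $n^{1/(2s+1)}$ if $\nu>2$, and $n^{s/(2s+1)}$ if $\nu\le2$.*

In three standard models we can also say exactly what is lost below the critical number.

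**Theorem 3.2.** *Let $s>1$ and $0\le\beta\le1$.*

*i) Fix $0<\alpha\le2$, and let $\mathcal P$ consist of the symmetric laws with $\mathbb E|\varepsilon|^\alpha\le1$. Then, for all $n,m\ge1$,*
$$R_{n,m}\asymp n^{-\gamma}+m^{-s}+\min\Big\{m^{-1-\beta},\ \big(n^\alpha m^{2-\alpha}\big)^{-s/(2s+\alpha s+\alpha)}\Big\}. \tag{3.3}$$

*ii) Fix $\kappa>0$, and let $\mathcal P=\{(1-\epsilon)\mathcal N(0,1)+\epsilon G:\ G\text{ symmetric}\}$. Then, uniformly in $0<\epsilon\le1/4$ and $m\ge n^\kappa$,*
$$R_{n,m}\asymp n^{-\gamma}+m^{-s}+\frac{\min\{\epsilon,m^{-\beta}\}}{m}. \tag{3.4}$$

**Theorem 3.3.** *Let $s>1$ and $\beta=0$, and let $\mathcal P$ consist of the centered Cauchy laws with scale in $[1,2]$. Then, for all $n,m\ge1$,*
$$R_{n,m}\asymp m^{-s}+\Big(\frac{\log(e+n^\gamma/m)}{n}\Big)^{\gamma}. \tag{3.5}$$
*The upper bound is attained with the score $\varphi(y)=y\{1-\cos(T/y)\}$, for a suitable $T\asymp\log(e+n^\gamma/m)$.*

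**Remark 3.1.** *For $s\le2$, Theorems 3.2 and 3.3 remain true when the design density $f$ is unknown, provided that $1/F\le f\le F$ and $f$ is $F$-Lipschitz for a known $F\ge1$. See Section A.7.*

## 4. Application to the Bernstein estimator

Take $s=2$, as in [8]. Table 1 follows from the results of Section 3.

**Table 1.** Consequences for $s=2$ and $\beta=0$.

| Error family | Critical number of bins | $R_{n,m}$ for $m\asymp n^{1/5}$ |
|---|---|---|
| Symmetric, $\mathbb E\varepsilon^2\le1$ | $n^{1/5}$ | $n^{-2/5}$ |
| Cauchy, scale in $[1,2]$ | $n^{2/5}$ | $(\log n/n)^{2/5}$ |
| Symmetric, $\mathbb E\lvert\varepsilon\rvert\le1$ | $n^{2/5}$ | $n^{-12/35}$ |
| Symmetric gross errors, fraction $\epsilon$ | $\max\{n^{1/5},\epsilon n^{2/5}\}$ | $n^{-2/5}+\epsilon n^{-1/5}$ |

For a given order $m$, the lower bounds apply to (2.1) with any loss. They also apply to any bias correction or post-processing that uses the same bins. In the second and third rows, and in the fourth for fixed $\epsilon$, the order $n^{2/5}$ of [8] therefore cannot be lowered without losing the rate $n^{-2/5}$. In the third row the full minimax rate has three regimes:
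$$R_{n,m}\asymp\begin{cases}m^{-2}&\text{if }m\le n^{1/6},\\(nm)^{-2/7}&\text{if }n^{1/6}\le m\le n^{2/5},\\n^{-2/5}&\text{if }m\ge n^{2/5}.\end{cases}$$

The analysis in [8] assumes that the joint density is smooth in the covariate, whereas our least favorable error laws vary within a bin. The parameter $\beta$ measures the value of such smoothness. For every $\alpha<2$, (3.3) gives the critical number
$$m_n^*=n^{2/(5(1+\beta))}.$$
Thus $n^{1/5}$ bins suffice when the error law is Lipschitz in $x$, and for no smaller $\beta$. The upper bounds use the estimator of Section A.1. We do not claim that (2.1) attains them.

## 5. Conclusions

Under a uniform design and symmetric errors, robustness can square the number of bins needed to estimate a curve of smoothness two at the optimal rate. For the families in (**H5**), with unrestricted dependence on the covariate, this happens exactly when no score of bounded variance has the same expected slope under all the error laws. The price of using fewer bins can be logarithmic, as for Cauchy errors, or polynomial, as under a moment condition.

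Our estimators use the values of $s$ and $\mathcal P$. Adaptation to them, and the classification of critical numbers for general families when $s>3$, are not treated here.

## A. Appendix

A *step function* is a function that is constant on each bin. We write $\bar u$ for the step function of bin averages of $u$, and $\|u\|_*=(\mathbb E\|u\|^2)^{1/2}$. The zero estimator shows that $R_{n,m}\le1$, so bounded values of $n$ need no attention in the upper bounds.

### A.1. Proof of Proposition 3.1

**Lemma A.1.** *There is a linear map $\mathcal R$ on step functions such that, under (**H2**),*
$$\|\mathcal Rt-\theta\|\le C\|t-\bar\theta\|+Cm^{-s}.$$

*Proof.* If $m<\ell$, take $\mathcal R=0$. Otherwise, for each bin choose $\ell$ consecutive bins that include it. On that bin, let $\mathcal Rt$ be the polynomial of degree less than $\ell$ whose averages over the chosen bins agree with $t$. It exists and is unique, because a polynomial with $\ell$ vanishing averages has $\ell$ zeros.

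Up to scaling there are finitely many configurations. So $|\mathcal Rt|$ is at most $C$ times the largest of the $\ell$ values of $|t|$, and $\|\mathcal Rt\|\le C\|t\|$. The map reproduces polynomials of degree less than $\ell$ from their averages. Subtracting a local Taylor polynomial of $\theta$ gives $|\mathcal R\bar\theta-\theta|\le Cm^{-s}$. □

Given $h\in[1/m,1]$, group consecutive bins into blocks containing between $\lfloor mh\rfloor$ and $2\lfloor mh\rfloor$ bins. The block lengths lie in $[h/2,2h]$. Let $S$ be the space of step functions that, on each block, are polynomials of degree less than $\ell$ in the bin index. Let $\Pi$ be the orthogonal projection onto $S$, and $(e_j)$ an orthonormal basis of $S$.

For a step function $t$ with $|t|\le1$ and a subsample of size $N$, set
$$\widetilde t=\Pi t+\sum_je_j\,\frac1N\sum_{i=1}^Ne_j(X_i)\,\varphi\big(Y_i-t(X_i)\big).$$
Let $t^+$ be $\widetilde t$ truncated to $[-1,1]$. This update uses only the binned sample. Let $\Lambda_t$ be the step function of bin averages of $x\mapsto\lambda_x(\theta(x)-t(x))$.

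**Lemma A.2.** *Assume the second-moment bound of Proposition 3.1. If $t$ is independent of the subsample, then*
$$\|t^+-\bar\theta\|_*\le\|t+\Lambda_t-\bar\theta\|_*+Ch^s+C\sqrt{V/(Nh)}.$$

*Proof.* Given $t$, the mean of $\widetilde t$ is $\Pi(t+\Lambda_t)$, and its integrated variance is at most $V\dim(S)/N\le CV/(Nh)$. Bin averages of a piecewise Taylor polynomial belong to $S$, so $\|\Pi\bar\theta-\bar\theta\|\le Ch^s$. Neither $\Pi$ nor truncation increases the relevant distances. Minkowski's inequality finishes the proof. □

Fix a bin, and write $t$ and $\bar\theta$ for their values on it. By the mean value theorem,
$$\lambda_x(\theta(x)-t)=\lambda_x(\bar\theta-t)+(\theta(x)-\bar\theta)\lambda_x'(u_x),\qquad|u_x-(\bar\theta-t)|\le1/m.$$
Symmetry gives $\lambda_x(0)=0$, so the first term differs from $\bar\theta-t$ by at most $\varrho|\bar\theta-t|$. The function $\theta-\bar\theta$ has average zero and is bounded by $1/m$. Subtracting $\lambda'_{x_0}(\bar\theta-t)$ from $\lambda_x'(u_x)$, for a fixed $x_0$ in the bin, shows that the second term has average at most $\omega/m$ in absolute value. Hence
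$$|t+\Lambda_t-\bar\theta|\le\varrho|t-\bar\theta|+\omega/m. \tag{A.1}$$

We may assume $V\le n$. Take $h=\max\{1/m,(V/n)^{1/(2s+1)}\}$, so that $V/(nh)\le h^{2s}$. Put $J=\lceil\log n/\log(1/\varrho)\rceil$. For large $n$ there are disjoint subsamples of sizes
$$N_j=\lceil(1-\varrho)\varrho^jn/2\rceil,\qquad0\le j<J.$$
Start from $t_J=0$, and compute $t_j=t_{j+1}^+$ with subsample $j$. Lemma A.2 and (A.1) give
$$\|t_j-\bar\theta\|_*\le\varrho\|t_{j+1}-\bar\theta\|_*+\omega/m+C\varrho^{-j/2}h^s.$$
Multiplying by $\varrho^j$ and summing yields $\|t_0-\bar\theta\|_*\le1/n+C(\omega/m+h^s)$. By Lemma A.1, the estimator $\mathcal Rt_0$ has the stated risk. □

### A.2. Proof of Proposition 3.2

For the first bound, use one error law for all $x$ and the two curves $\pm cm^{-s}\sin(2\pi mx)$. Both satisfy (**H2**) for small $c$. They give the same law to the binned sample, and their distance has order $m^{-s}$.

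We next prove (3.1). The following lemma shows that a slight reweighting of a bin can imitate a perturbation of a linear curve.

**Lemma A.3.** *There are $\tau_r\in(0,1]$ and $C_r$ with the following property. If $b$ is measurable on $[0,1]$ and $|b|\le\tau\le\tau_r$, there is a polynomial $a$ with $a(0)=a(1)=0$ and $|a|+|a'|\le C_r\tau$ on $[0,1]$ such that*
$$\mathcal L(H):=\int_0^1\big\{(1+a(v))H(v+b(v))-H(v)\big\}\,dv$$
*satisfies $|\mathcal L(H)|\le C_r\tau\int_{-1}^2|H^{(r)}|$ for every $H\in C^r[-1,2]$.*

*Proof.* Write $a(v)=v(1-v)\sum_{i<r}a_iv^i$. The equations $\mathcal L(v^j)=0$, $0\le j<r$, form a linear system for the $a_i$. Its right side is $O(\tau)$. Its matrix is within $O(\tau)$ of the invertible Gram matrix with entries $\int_0^1v^{i+j+1}(1-v)\,dv$. For small $\tau$, it therefore has a solution of size $O(\tau)$.

It follows that $|\mathcal L(H)|\le C\tau(\sup|H|+\sup|H'|)$. Apply this inequality to $H$ minus its Taylor polynomial of degree $r-1$ at zero, which $\mathcal L$ annihilates. □

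*The hypotheses.* Let $\delta_0\le1$ be the minimum in (3.1). By the first bound we may assume $\delta_0\ge m^{-s}$. Put
$$h=\lceil m\delta_0^{1/s}\rceil/m\in[\delta_0^{1/s},2\delta_0^{1/s}],\qquad L=\lfloor1/h\rfloor\ge1/(2h),\qquad\delta=c_1\delta_0,$$
where $c_1$ is a small constant depending on $s$ and $r$. Fix a nonzero smooth function $\chi$ supported in $(0,1)$, with $0\le\chi\le1$. For $\xi\in\{0,1\}^L$, define
$$\theta_\xi(x)=\frac x2+\delta\sum_{j=1}^L\xi_j\,\chi(x/h-j+1).$$
These curves satisfy (**H2**) when $c_1$ is small. Each interval $((j-1)h,jh]$ is a union of bins.

On $I_k$, write $x=(k+v)/m$ and
$$\theta_\xi(x)=\frac{k+v+b(v)}{2m},\qquad|b|\le\tau:=2m\delta\le2c_1\min\{\eta,m^{-\beta}\}.$$
Take $a$ from Lemma A.3, with $a=0$ when $b=0$. With $D=p-\Psi$, give $P_x$ the density $p+a(v)D$. For small $c_1$ we have $|a|\le\eta$.

In case a), (**H3**) holds. Since $a$ vanishes at the ends of each bin, the total variation distance between $P_x$ and $P_{x'}$ is at most
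$$C\tau\min\{1,m|x-x'|\}\le|x-x'|^\beta.$$
So (**H4**) holds too. Case b) is completed below.

*Distance between neighbors.* Given the bin $k$, let $g_0$ and $g_1$ be the densities of $Y-k/(2m)$ without and with the perturbation. Since $p=\Psi+D$,
$$g_1(y)-g_0(y)=\int_0^1\Big\{\Psi\Big(y-\frac{v+b(v)}{2m}\Big)-\Psi\Big(y-\frac v{2m}\Big)\Big\}dv+\mathcal L\Big(D\Big(y-\frac{\cdot}{2m}\Big)\Big). \tag{A.2}$$
Jensen's inequality gives $1/g_0(y)\le\int_0^1p(y-v/(2m))^{-1}dv$. Consequently, for every function $u$ and every $w\in[-1,2]$,
$$\int\frac{u(y-w/(2m))^2}{g_0(y)}\,dy\le[u]_p^2.$$
By Minkowski's inequality, the first term of (A.2) has norm at most $\delta[\Psi']_p$ in $L^2(1/g_0)$. By Lemma A.3, the second has norm at most $C\tau m^{-r}[D^{(r)}]_p$. Therefore
$$\int\frac{(g_1-g_0)^2}{g_0}\le C\delta^2Q.$$

Two hypotheses that differ in one coordinate agree outside a set of bins of total length $h$. The Kullback–Leibler divergence of the perturbed sample law from the unperturbed one is thus at most
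$$Cnh\delta^2Q\le Cc_1^2\,nQ\,\delta_0^{2+1/s}\le Cc_1^2.$$
For small $c_1$, Pinsker's inequality bounds their total variation distance by $1/4$.

*Removing the mixtures in case b).* Here $P_x=\sum_jw_j(x)p_j$, with finitely many $p_j\in\mathcal P$ and continuous weights. Cut each bin into many equal intervals. Cut each of these into pieces whose lengths are the integrals of the $w_j$ over it, and use $p_j$ on the $j$th piece. This choice satisfies (**H3**).

Translation is continuous in $L^1$, so the law of the binned sample converges in total variation to the mixture law as the mesh tends to zero. There are finitely many hypotheses. We may therefore keep all neighboring distances below $1/2$.

*Conclusion.* Assouad's lemma [20, Theorem 2.12] states that if all neighboring total variation distances are at most $1/2$, every estimator of $\xi$ has maximal expected Hamming loss at least $L/4$. Choosing the nearer hypothesis on each interval gives
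$$R_{n,m}^2\ge\frac L4\cdot\frac{\delta^2h\|\chi\|^2}4\ge c\delta_0^2.$$
This proves (3.1).

For the remaining bound in part 1), repeat the argument with $\Psi=p$, $a=0$ and $\delta_0=\min\{1,(n[p']_p^2)^{-\gamma}\}$. The second term of (A.2) vanishes, so no restriction on $m\delta$ is needed. All shifts involved are at most $\delta+1/(2m)\le1$. □

### A.3. Proof of Theorem 3.1

Assumption (**H5**) implies
$$p(y+u)\ge e^{-A|u|}p(y), \tag{A.3}$$
and the same holds for mixtures. In particular, the densities are uniformly bounded below on $[-1,1]$, and Proposition 3.2 gives $R_{n,m}\ge c(n^{-\gamma}+m^{-s})$.

**Lemma A.4.** *Under (**H5**), $\mathcal I:=\mathcal I(\mathcal P)$ is positive if and only if (3.2) has an odd solution.*

*Proof.* If $\varphi$ solves (3.2), then for $\Psi\in\operatorname{aff}\mathcal P$ and $p\in\operatorname{conv}\mathcal P$,
$$1=\Big(\int\varphi\Psi'\Big)^2\le\int\varphi^2p\int\frac{(\Psi')^2}p,$$
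so $\mathcal I>0$.

Conversely, let $\mathcal I>0$. Take $p_1,\dots,p_k\in\mathcal P$, with average $p_\circ$, and put
$$\mathcal G=\Big\{\varphi\in L^2(p_\circ):-\int\varphi p_j'=1\text{ for }1\le j\le k\Big\}.$$
For a mixture $p$ of the $p_j$, set $p_*=(p+p_\circ)/2$. Let $\Psi_*$ minimize $\int(\Psi')^2/p_*$ over their affine hull, and call the minimum $Q_*\ge\mathcal I$. By orthogonality, the bounded function $\varphi=-\Psi_*'/(Q_*p_*)$ belongs to $\mathcal G$. It satisfies $\int\varphi^2p\le2/Q_*\le2/\mathcal I$.

The map $(\varphi,p)\mapsto\int\varphi^2p$ is continuous, convex in $\varphi$, and affine in the mixture weights, which range over a compact simplex. The minimax theorem [21] allows the infimum and maximum to be exchanged. Hence some $\varphi\in\mathcal G$ has $\max_j\int\varphi^2p_j\le3/\mathcal I$.

Now fix $p_0\in\mathcal P$. We have shown that the sets
$$\mathcal G_p=\Big\{\varphi\in L^2(p_0):\int\varphi^2p_0\le\frac3{\mathcal I},\ \int\varphi^2p\le\frac3{\mathcal I},\ -\int\varphi p'=1\Big\},\qquad p\in\mathcal P,$$
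have the finite intersection property. They are bounded and convex. They are also closed: along an almost everywhere convergent subsequence, use Fatou's lemma, uniform integrability under $p$, and $|p'|\le Ap$. Hence they are weakly compact and have a common element. Its odd part solves (3.2). □

*Proof of i).* Let $\varphi$ solve (3.2). By (**H5**) and (A.3), the second moments in Proposition 3.1 and the derivatives $\lambda_x'''$ are uniformly bounded for $|u|\le2$. Since $\lambda_x$ is odd and $\lambda_x'(0)=1$,
$$|\lambda_x(u)-u|\le C|u|^3,\qquad|u|\le2. \tag{A.4}$$

Take $h=\max\{1/m,n^{-1/(2s+1)}\}$ and the blocks of Section A.1. On each block, let $t$ be the median of the responses from the first half of the sample, truncated to $[-1,1]$. Use zero for an empty block.

For a point $x_0$ of a block $B$, the variables
$$\mathbb I_{\{X_i\in B\}}\operatorname{sgn}\big(Y_i-\theta(x_0)-3h\big)$$
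have mean at most $-ch^2$ and second moment at most $2h$. Bernstein's inequality shows that their sum is negative except with probability $e^{-cnh^3}$. The same argument applies from below. Hence $\sup|t-\theta|\le5h$ except with probability $Cne^{-cnh^3}$. This is $O(n^{-2})$, because $nh^3\ge n^{(2s-2)/(2s+1)}$.

By (A.4) and $s\le3$,
$$\|t+\Lambda_t-\bar\theta\|_*\le C(h^3+1/n)\le Ch^s.$$
One update with the second half of the sample, followed by $\mathcal R$, has risk at most $Ch^s$ by Lemmas A.1 and A.2.

*Proof of ii).* For $\varphi=\tanh$ we have $c\le\lambda_x'(u)\le1$ on $[-2,2]$. Proposition 3.1 gives $R_{n,m}\le C(n^{-\gamma}+1/m)$. So $m_n\ge cn^\gamma$ is sufficient.

For necessity, fix $\zeta>0$. Choose $\Psi\in\operatorname{aff}\mathcal P$ and $p_0\in\operatorname{conv}\mathcal P$ with $\int(\Psi')^2/p_0\le\zeta$. Let $p$ be the average of $p_0$ and the uniform mixture of all densities occurring in $\Psi$ or $p_0$. All its mixture weights are positive, so condition b) of Proposition 3.2 holds for some $\eta>0$.

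By (A.3), $[\Psi']_p^2\le2e^A\zeta$, and $[(p-\Psi)'']_p$ is finite. With $r=2$, we therefore have $Q\le3e^A\zeta$ for all $m\ge m_0(\zeta)$. Thus
$$R_{n,m}\ge c\min\big\{m_0^{-s},\ \eta/m,\ (n\zeta)^{-\gamma}\big\}\qquad\text{for all }m,$$
with $c$ independent of $\zeta$. Along any subsequence on which $m_n=o(n^\gamma)$, the lower limit of $n^\gamma R_{n,m_n}$ is at least $c\zeta^{-\gamma}$. Let $\zeta\to0$. □

### A.4. Proof of Corollary 3.1

The family satisfies (**H5**). If $\nu>2$, then $\varphi(y)=y$ solves (3.2).

Let $\nu\le2$, and suppose that $\varphi$ is a solution. The Student density $p_\sigma$ of scale $\sigma$ satisfies
$$p_\sigma'(y)=-c_\nu\,\sigma^\nu y\,(\nu\sigma^2+y^2)^{-(\nu+3)/2}.$$
This is holomorphic in $\sigma$ for $|\arg\sigma|<\pi/4$, and is $O(p_1(y))$ locally uniformly in $\sigma$. The function $\sigma\mapsto-\int\varphi p_\sigma'$ is therefore holomorphic. It equals $1$ on $[1,2]$, hence for every $\sigma>0$.

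On the other hand, for $\sigma\ge1$,
$$\int\frac{(p_\sigma')^2}{p_1}\le C\sigma^{-3}\int p_1'(u)^2(1+\sigma|u|)^{\nu+1}du\le C\sigma^{\nu-2}\le C.$$
So $p_\sigma'/p_1$ is bounded in $L^2(p_1)$. It tends to zero pointwise as $\sigma\to\infty$, and therefore weakly. This gives $\int\varphi p_\sigma'\to0$, a contradiction. Theorem 3.1 completes the proof. □

### A.5. Proof of Theorem 3.2

Write $\delta_\alpha=(n^\alpha m^{2-\alpha})^{-s/(2s+\alpha s+\alpha)}$. It is the solution of
$$n\,\delta^{2+1/s}(m\delta)^{2/\alpha-1}=1. \tag{A.5}$$

*Upper bounds.* For $T\ge4$, let $\varphi$ be the odd function with $\varphi'(y)=\min\{1,(2-|y|/T)_+\}$. Put $\pi_T=\sup_{P\in\mathcal P}P(|\varepsilon|>T/2)$. For $|u|\le2$ we have $1-\pi_T\le\lambda_x'(u)\le1$. The function $\varphi'$ takes values in $[0,1]$ and is $1$-Lipschitz. If $\pi_T\le1/2$, Proposition 3.1 therefore applies with
$$\varrho=\tfrac12,\qquad\omega=\min\{\pi_T,2m^{-\beta}\},\qquad V=C\Big(1+\sup_{P\in\mathcal P}\mathbb E_P\min\{\varepsilon^2,T^2\}\Big).$$

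In ii), take $T=4/\sqrt\epsilon$. Then $\pi_T\le5\epsilon/4$ and $V\le C$, which gives the upper bound in (3.4).

In i), we have $\pi_T\le(2/T)^\alpha$ and $V\le CT^{2-\alpha}$, so every $T\ge T_0(\alpha)$ is allowed. The choice $T=T_0$ gives $C(m^{-s}+n^{-\gamma}+m^{-1-\beta})$. If $(m\delta_\alpha)^{-1/\alpha}\ge T_0$, this value of $T$ gives $C(m^{-s}+\delta_\alpha)$ by (A.5). Otherwise $m^{-1-\beta}\le C\delta_\alpha$, and the first choice is enough.

*Lower bounds.* Both families contain a normal law, so Proposition 3.2 supplies the terms $n^{-\gamma}$ and $m^{-s}$.

Let $q$ be a fixed centered normal density, and $q_T(y)=q(y/T)/T$ for $T\ge1$. For $0<\eta\le1/2$, put
$$p=(1-\eta)q+\eta q_T,\qquad\Psi=q_T.$$
When $|a|\le\eta$, the function $p+a(p-\Psi)$ is a mixture of $q$ and $q_T$, with weight at most $2\eta$ on $q_T$. Scaling gives $[q_T^{(j)}]_{q_T}\le C_jT^{-j}$, and hence
$$Q\le C\big\{1/(\eta T^2)+m^{2-2r}\big\}. \tag{A.6}$$

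For ii), take $q$ standard normal, $\eta=\epsilon/2$, $T=m^r/\sqrt\epsilon$, and $r$ so large that $2(r-1)\kappa\ge1$. Condition a) holds and $nQ\le C$. Then (3.1) gives the last term of (3.4).

For i), let $\delta=\min\{m^{-1-\beta},\delta_\alpha\}$. We may assume $\delta\ge m^{-s}$, so that $m^{1-s}\le m\delta\le1$. Choose $q$ with $\int|y|^\alpha q=1/2$, and take
$$T=(m\delta)^{-1/\alpha},\qquad\eta=m\delta/2.$$
The mixtures have absolute $\alpha$th moment at most $1/2+\eta T^\alpha=1$, so condition a) holds. Choose $r\ge2$ with $2(r-1)\ge(s-1)(2/\alpha-1)$. Then (A.6) gives $Q\le C(m\delta)^{2/\alpha-1}$. Since $\delta\le\delta_\alpha$, (A.5) yields $(nQ)^{-\gamma}\ge c\delta$. Now (3.1) gives $R_{n,m}\ge c\delta$. □

### A.6. Proof of Theorem 3.3

Put $M=n^\gamma/m$ and $p_\sigma(y)=\sigma/\{\pi(\sigma^2+y^2)\}$.

*Upper bound.* The function $H(z)=z(1-e^{-iT/z})$ is holomorphic in the upper half-plane, where $|H(z)|\le\min\{2|z|,T\}$. It extends continuously to the real axis, with real part $\varphi(y)=y\{1-\cos(T/y)\}$ and $\varphi(0)=0$. Poisson's formula gives
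$$\int\varphi(y+u)p_\sigma(y)\,dy=\operatorname{Re}H(u+i\sigma).$$
We have $H'(z)=1-(1+iT/z)e^{-iT/z}$ and $|e^{-iT/z}|=e^{-T\sigma/|z|^2}$ at $z=u+i\sigma$. For $|u|\le2$ and $1\le\sigma\le2$, it follows that
$$|\lambda_x'(u)-1|\le(1+T)e^{-T/5}\le Ce^{-T/6}.$$
The bound $\varphi(y)^2\le\min\{4y^2,T^2\}$ allows $V=CT$. Take $T=T_0+6\log(e+M)$, with $T_0$ large enough that $\varrho=1/2$ is valid. Then $\omega/m\le Cn^{-\gamma}$, and Proposition 3.1 gives the upper bound in (3.5).

The lower bound needs a signed combination of Cauchy densities that is nearly flat.

**Lemma A.5.** *For an integer $J\ge1$, put $\sigma_j=1+j/(2J)$, $1\le j\le2J$. There is a combination $\Psi=\sum_jc_jp_{\sigma_j}$ with*
$$\sum_jc_j=1,\qquad|c_j|\le4e^{16J},\qquad\int\Psi'(y)^2(1+y^2)\,dy\le C/J.$$

*Proof.* Let $B_1(z)$ and $B_2(z)$ be the products of $(z-\sigma_j)/(z+\sigma_j)$ over $j\le J$ and over $j>J$. Let $S_1,S_2\in[J,2J]$ be the corresponding sums of the $\sigma_j$. Define
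$$W(z)=\frac{z\,(1-B_1(z))(1-B_2(z))}{4S_1S_2}.$$
This real rational function has only simple poles, at the points $-\sigma_j$, and $zW(z)\to1$ at infinity. Hence $W(z)=\sum_jc_j/(z+\sigma_j)$ with real $c_j$ summing to one. Moreover,
$$\Psi(y):=\pi^{-1}\operatorname{Re}W(iy)=\sum_jc_jp_{\sigma_j}(y).$$

At $z=-\sigma_j$, every other factor of $B_1$ and $B_2$ has modulus at least one. Computing the residue gives
$$|c_j|\le4\prod_{k\ne j}\frac{\sigma_j+\sigma_k}{|\sigma_j-\sigma_k|}\le\frac{4(8J)^{2J-1}}{(j-1)!\,(2J-j)!}\le\frac{4(16J)^{2J-1}}{(2J-1)!}\le4e^{16J}.$$

On the imaginary axis all the factors have modulus one. With $Y=1+|y|$, we obtain
$$|1-B_k(iy)|\le C\min\{1,J/Y\},\qquad|B_k'(iy)|\le CJ/Y^2,\qquad k=1,2.$$
Consequently $|W'(iy)|\le C(JY)^{-1}\min\{1,J/Y\}$. The required integral is at most $CJ^{-2}\int\min\{1,J/Y\}^2dy\le C/J$. □

*Lower bound.* If $m\le n^{1/(4s+2)}$, the term $m^{-s}$ dominates (3.5) up to a constant, and part 1) of Proposition 3.2 suffices. That part also suffices if $M$ is bounded. Otherwise take
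$$J=\Big\lfloor\frac{\log M}{100(2s+1)}\Big\rfloor\ge1.$$
Since $M\le n<m^{4s+2}$, we have $e^{41J}\le m^2$.

Use $\Psi$ from Lemma A.5, and let $p$ be the uniform mixture of the $p_{\sigma_j}$. Then $p(y)\asymp(1+y^2)^{-1}$, uniformly in $J$. The coefficient of $p_{\sigma_j}$ in $p+a(p-\Psi)$ is $(1+a)/(2J)-ac_j$. It is nonnegative for $|a|\le\eta:=e^{-20J}$, so condition b) holds. With $r=2$,
$$Q\le C/J+Ce^{40J}/m^2\le C/J.$$
Also $\eta\ge M^{-1/2}$, so
$$\eta/m\ge M^{1/2}n^{-\gamma}\ge c(J/n)^\gamma.$$
Now (3.1) gives $R_{n,m}\ge c(J/n)^\gamma$, and $J\asymp\log(e+M)$. □

### A.7. Proof of Remark 3.1

The lower bounds persist, because the uniform density belongs to the enlarged model. All the scores used in Sections A.5 and A.6 satisfy $1/2\le\lambda_x'\le3/2$. Run the updates of Section A.1 with $\varphi/(2F)$ in place of $\varphi$. The proof is unchanged once $\lambda_x$ is replaced by $f(x)\lambda_x/(2F)$.

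The derivative of this function lies in $[1/(4F^2),3/4]$, so the contraction condition holds. Its oscillation within a bin is at most $\omega+C/m$. The risk bound thus gains a term $Cm^{-2}$, which is at most $Cm^{-s}$ for $s\le2$. □
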